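# Lanczos Without Wigner: Tridiagonalizing Independent Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lanczos method turns a Hamiltonian into a one-dimensional chain. For Gaussian random matrices, the entries of this chain are a smooth profile plus independent noise of variance of order $1/N$. Numerical studies find much larger noise for integrable spectra. We analyze this noise for $N$ independent levels. We assume a bounded smooth density on an interval, a smooth and strictly monotone mean profile, and an initial state spread over all levels, and we work at depths proportional to $N$, away from the ends of the chain. We prove that partial sums of the Lanczos coefficients (of their logarithms, for the off-diagonal ones) equal explicit linear statistics of the levels up to $O(\log^5N)$. The fluctuations converge to a log-correlated Gaussian field. Their mean square along the chain is of order $\log N/N$, and we find the exact local constant for a natural nonlinear version of it. Averages over $N^\gamma$ sites around a typical site are asymptotically Gaussian for $1/4\le\gamma<1$, with variance proportional to $\min(1-\gamma,\frac12)\log N/N$. Thus the logarithmic growth freezes at $\sqrt N$ sites.

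## 1 Introduction

The statistical theory of quantum spectra rests on two reference models. Chaotic systems are compared with random matrices, whose levels repel. Integrable systems are compared, following Berry and Tabor [3], with levels placed independently. A proposed signature of chaos is understood only when we can compute it in both.

Balasubramanian, Magan and Wu [1] proposed studying the statistics of the Lanczos coefficients $a_n,b_n$, the entries of the tridiagonalized Hamiltonian, at depths $n=xN$ comparable to the dimension. They related the mean coefficients to the density of states, and used a saddle point to compute the covariance for general matrix potentials. This extended the exact Gaussian solution of Dumitriu and Edelman [4]. In [2] they conjectured that chaotic systems share these statistics. They also found numerically that integrable spin chains match the predicted mean, while these chains and independent levels have a much larger variance. Enhanced Lanczos noise has likewise been proposed as a marker of integrability in operator dynamics [5, 6].

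To our knowledge, the integrable side of this comparison has had no fluctuation theory at depths of order $N$. Potential theory gives the leading behavior for general spectra [8, 9, 11]. Fine asymptotics are known for regularly spaced levels [10], and fluctuations are known for invariant ensembles [4, 12]. Perturbative methods reach depths much smaller than $N$ [13]. The recent analytic treatment of Poisson spectra in [7] approximates their Krylov basis by that of a regular lattice. For independent levels the method of [1] is unavailable, because the Vandermonde determinant no longer cancels from the joint law of the coefficients.

Here we develop such a theory, under assumptions (A) and (B) of Section 2. The results differ from the Gaussian ensembles in three ways.

* **Size.** The mean square fluctuation along the chain is of order $\log N/N$ instead of $1/N$ (Theorem 2 and Corollary 5).
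* **Range.** Correlations extend over macroscopic distances and form a log-correlated Gaussian field (Theorem 3).
* **Scales.** The variance of an average over $m$ sites around a typical site grows like $\log(N/m)/N$ as $m$ decreases to $\sqrt N$. To leading order it then stays constant down to $N^{1/4}$ (Theorem 4).

Five sections follow. Section 2 reviews the background and fixes our assumptions. Section 3 expresses partial sums of Lanczos coefficients as linear statistics. Section 4 computes the size and the two-point function of the fluctuations. Section 5 proves the freezing, and Section 6 discusses what remains open. Three lemmas are proved in the appendices.

## 2 Aspects of the Lanczos approach

This section contains no new results. Readers who know the subject need only the assumptions and the notation.

### 2.1 Lanczos coefficients and orthogonal polynomials

Let $H$ have distinct levels $E_1,\dots,E_N$, and let the normalized initial state $|\psi\rangle$ have weights $w_j=|\langle E_j|\psi\rangle|^2>0$. The Krylov space $\mathcal K_n$ is spanned by the vectors $H^k|\psi\rangle$ with $k<n$. Gram–Schmidt orthogonalization turns $H$ into a tridiagonal matrix $J$ with diagonal $a_0,\dots,a_{N-1}$ and positive off-diagonal $b_1,\dots,b_{N-1}$.

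Let $P_n$ be the monic polynomial of degree $n$ that minimizes $\sum_jw_jP(E_j)^2$, and let $h_n$ be the minimum. The zeros of $P_n$ lie in the convex hull of the spectrum and sum to $a_0+\dots+a_{n-1}$. Moreover,

$$
h_n=(b_1\cdots b_n)^2,\qquad D_n\equiv h_0\cdots h_{n-1}=\sum_{|\mathcal A|=n}\ \prod_{j\in\mathcal A}w_j\prod_{i<j\in\mathcal A}(E_i-E_j)^2 . \tag{1}
$$

### 2.2 The mean profile

Let $\omega_x$ be the arcsine law on the interval $S_x=[r_-(x),r_+(x)]$, where $r_\pm=a\pm2b$. The mean profile $a(x),b(x)$ is defined by the integral equation of [1] (see also [11, 18]),

$$
\rho=\int_0^1\omega_x\,dx . \tag{2}
$$

We assume the following throughout.

**(A)** The levels are independent, with a bounded density $\rho$ supported on a compact interval and smooth and positive in its interior. Equation (2) holds with $r_\pm$ smooth on $(0,1)$ and $r_+'<0<r_-'$.

**(B)** For some fixed $C_0$, the probability that $\min_jw_j\ge N^{-C_0}$ tends to one. Also, $\sum_j|\log(Nw_j)|=o(N\log N)$ in probability.

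The condition on $r_\pm$ is the monotonicity assumption of [1]. The weights may depend on the levels in any way. Assumption (B) covers Haar random states and Thermo-Field Double states at any fixed temperature.

### 2.3 Potential theory of an interval

We use standard formulas from [16]. Write $U^\nu(z)=\int\log|z-v|\,\nu(dv)$. For $S=[r_-,r_+]$, let $R(z)=\sqrt{(z-r_-)(z-r_+)}\sim z$. Let $G(z,w)\ge0$ be the Green function of the complement of $S$, and put $g(z)=G(z,\infty)$. For real $E\notin S$,

$$
g(E)=\operatorname{arccosh}\frac{|E-a|}{2b},\qquad s(E)\equiv R(E),\qquad k^\pm(E)\equiv\sqrt{\frac{E-r_\mp}{E-r_\pm}} .
$$

We set these functions to zero on $S$. A subscript $x$ means that $S=S_x$. We have $U^\omega=\log b+g$ and

$$
\partial g/\partial r_\pm=\mp k^\pm/4b,\qquad \partial s/\partial r_\pm=-k^\pm/2 . \tag{3}
$$

Sweeping a unit charge at $z\notin S$ onto $S$ gives a probability measure $\beta_z$ with

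$$
\frac{d\beta_z}{d\omega}(v)=\operatorname{Re}\frac{R(z)}{z-v},\qquad U^{\beta_z}(u)=\log|u-z|-g(z)+G(u,z),\qquad \int v\,d\beta_z=\operatorname{Re}\,(z-R(z)). \tag{4}
$$

For real $u>r_+$, put $\alpha=1/k^+(u)$ and $\lambda=R(w)/(w-r_-)$. Then, for bounded $u$ and $w$,

$$
G(u,w)=\log\left|\frac{\alpha+\lambda}{\alpha-\lambda}\right|\lesssim\log\left(1+\sqrt{\frac{\operatorname{dist}(u,S)}{|u-w|}}\right). \tag{5}
$$

The inequality follows from $|\alpha^2-\lambda^2|\gtrsim|u-w|$ and $\alpha^2\lesssim\operatorname{dist}(u,S)$. By reflection it also holds for $u<r_-$.

Define $\rho_x=\int_0^x\omega_y\,dy$ and $\Psi_x=\int_0^xg_y\,dy$. For $y<x$ the measure $\omega_y$ sweeps to $\omega_x$, and $\rho_x=\rho$ off $S_x$. Hence

$$
\rho_x=x\,\omega_x+\int_{E\notin S_x}(\delta_E-\beta_E)\,\rho(E)\,dE . \tag{6}
$$

Taking potentials and first moments gives

$$
x\log b(x)+\int g_x\rho=\int_0^x\log b,\qquad xa(x)+\int s_x\rho=\int_0^xa,\qquad xg_x(u)-\int G_x(u,\cdot)\rho=\Psi_x(u). \tag{7}
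$$

Differentiating the first two identities and using (3), we find $\int k_x^\pm\rho=x$.

From now on $x$ ranges over a compact interval $X\subset(0,1)$, on which constants may depend. Let $\ell$ denote the distance of an energy from the endpoints of $S_x$. Since the endpoints move at bounded speed,

$$
\rho_x\gtrsim1\ \text{ and }\ \rho-\rho_x\gtrsim\ell\,\omega_x\ \text{ on }S_x,\qquad\Psi_x\gtrsim\ell^{3/2}\ \text{ on }\operatorname{supp}\rho\setminus S_x . \tag{8}
$$

### 2.4 Probabilistic conventions

Put $L=\log N$. "With high probability" means with probability tending to one, and $O_P$, $o_P$ denote orders in probability. We write

$$
\mathcal N[f]=\sum_jf(E_j)-N\int f\rho,\qquad\|f\|^2=\int f^2\rho .
$$

By Bernstein's inequality, with probability at least $1-2e^{-\kappa}$,

$$
|\mathcal N[f]|\lesssim\sqrt{N\kappa}\,\|f\|+\kappa\sup|f| . \tag{9}
$$

Unless stated otherwise, $\kappa$ is a large multiple of $L$, so that (9) holds for polynomially many functions at once. When $f$ depends on a level $E_j$, we condition on that level and omit its term from the sum.

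We cut off logarithmic singularities at distance $N^{-5}$, which bounds them by $CL$ and changes means negligibly. With high probability no level is that close to another level, or to any of the $o(N)$ deterministic singular points used below.

## 3 Tridiagonalizing independent levels

We measure the departure from the mean profile by

$$
e_n=\tfrac12(a_n-a)^2+b_n^2-b^2-b^2\log(b_n^2/b^2),\qquad a=a(n/N),\quad b=b(n/N). \tag{10}
$$

This is the local form of the Killip–Simon functional [14]. With $\delta a_n=a_n-a$ and $\delta b_n=b_n-b$, its quadratic part is $\frac12\delta a_n^2+2\delta b_n^2$. We always have $e_n\ge\frac12\delta a_n^2+\delta b_n^2$.

### 3.1 An exact example: the semicircle

Take the semicircle law, for which $a=0$ and $b^2=1-x$, with $w_j=1/N$ and $e_0=a_0^2/2$. The sum of the $e_n$ involves only $\operatorname{Tr}J^2$ and $D_N$, as in the probabilistic approach to sum rules [19]. By (1),

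$$
\sum_ne_n=\frac12\sum_jE_j^2-\frac1N\sum_{i\ne j}\log|E_i-E_j|+\log N-\frac{N-1}2-\frac N4+o(1).
$$

Using $\int E^2\rho=1$ and $\iint\log|E-E'|\,\rho\rho=-1/4$, we obtain

$$
\mathbb E\sum_ne_n=\log N+\tfrac14+o(1). \tag{11}
$$

In the Gaussian ensemble of Dyson index $\beta_D$, by contrast, $\mathbb Ee_n\sim2/(\beta_DN)$ in the bulk of the chain [4]. Equation (11) does not say where the extra logarithm lives, or whether a few exceptional sites produce it. For that we need local information.

### 3.2 Partial sums as linear statistics

**Theorem 1.** *Assume (A) and (B). With high probability, uniformly over $n$ with $x=n/N\in X$,*

$$
\sum_{k=1}^n\log b_k=n\log b(x)+\sum_jg_x(E_j)+O(L^5),
$$

$$
\sum_{k=0}^{n-1}a_k=n\,a(x)+\sum_js_x(E_j)+O(L^5).
$$

The sums over $j$ fluctuate at order $\sqrt N$, and only levels outside $S_x$ contribute to them. These are the levels that the Lanczos method has already found, in the sense of [9].

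We bound $h_n$ from both sides using two trial polynomials, constructed in Appendix A. The second uses the particle–hole duality of discrete orthogonal polynomials [10]. Put

$$
Z(E)=\prod_j(E-E_j),\qquad\Omega_{n,y}=n\log b(y)+\sum_jg_y(E_j).
$$

**Lemma 1.** *With high probability, for all $y\in X\cap N^{-1}\mathbb Z$ and $Ny-L\sqrt N\le n\le N$, there is a monic polynomial $P$ of degree $n$ that vanishes at all levels outside $S_y$ and satisfies $\log|P|\le\Omega_{n,y}+CL^3$ on $S_y$. Whenever $\operatorname{dist}(E_j,S_y)\ge1/N$, it also satisfies*

$$
\log|P'(E_j)|\ge\Omega_{n,y}+ng_y(E_j)-\sum_{i\ne j}G_y(E_j,E_i)-CL^3 .
$$

**Lemma 2.** *With high probability, for all $x=n/N\in X$, there is a monic polynomial $Q$ of degree $N-n-1$ with*

$$
\log|Q(E_j)/Z'(E_j)|\le-\Omega_{n,x}+CL^5\quad\text{for every }j .
$$

*Its zeros lie in $S_x$ and sum to $\sum_jE_j-na(x)-\sum_js_x(E_j)+O(L^5)$.*

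*Proof of Theorem 1.* Lemma 1 with $y=x$ gives $\frac12\log h_n\le\Omega_{n,x}+CL^3$. For the reverse bound, consider the partial fraction expansion

$$
\frac{P_n(z)Q(z)}{Z(z)}=\sum_j\frac{P_n(E_j)Q(E_j)}{Z'(E_j)}\,\frac1{z-E_j}. \tag{12}
$$

Since $P_nQ$ is monic of degree $N-1$, the residues sum to one. We have $P_n(E_j)^2\le h_n/w_j$. So Lemma 2 and (B) bound each residue by $\sqrt{h_n}\exp(-\Omega_{n,x}+CL^5)$. This forces $\frac12\log h_n\ge\Omega_{n,x}-CL^5$ and proves the first formula.

It follows that every residue is at most $e^{CL^5}$. Outside a large fixed disk, $zP_nQ/Z$ is therefore analytic, free of zeros, bounded by $e^{CL^5}$, and equal to one at infinity. By the Borel–Carathéodory inequality, the coefficient of $1/z$ in its logarithm is $O(L^5)$. That coefficient is $\sum_jE_j$ minus the sum of the zeros of $P_n$ and $Q$. Lemma 2 now gives the second formula. ∎

## 4 Statistics of the Lanczos coefficients

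The strength of the noise is governed by two functions, one for each end of $S_x$:

$$
v_\pm(x)=4\,b(x)\,r_\pm'(x)^2\,\rho(r_\pm(x)). \tag{13}
$$

### 4.1 Toda flow approach to the size of the fluctuations

**Theorem 2.** *Assume (A) and (B). For every smooth $\varphi$ with compact support in $(0,1)$,*

$$
\frac1{\log N}\sum_n\varphi(n/N)\,e_n\longrightarrow\int\varphi(x)\,\frac{v_+(x)+v_-(x)}4\,dx\qquad\text{in probability.}
$$

The error in Theorem 1 is too large to detect this effect. Instead we deform the weights to $w_je^{NT_t(E_j)}$, where $T_t(E)=t_1E+t_2E^2$, without renormalizing them. The Lanczos coefficients then follow the first two Toda flows, and $e_n$ becomes linear in derivatives of $\log D_n$. This determines its average over small $t$. The relative energy method of Dafermos [15] then takes us back to $t=0$.

*Proof.* **Step 1: the deformed profile.** This step describes the continuum Toda limit of [11]. Put $W_t=U^\rho+T_t/2$. For an interval $S$, define

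$$
\Phi(x,t;S)=\int W_t\,d\omega-(1-x)\log b=x\log b+\int g\rho+\tfrac12\big(t_1a+t_2(a^2+2b^2)\big).
$$

At $t=0$ this is, up to normalization, the effective action of [1]. The first form shows that $\Phi$ is smooth. By (3),

$$
\frac{\partial\Phi}{\partial r_\pm}=\pm\frac1{4b}\Big(x+c_\pm^{(1)}t_1+c_\pm^{(2)}t_2-\int k^\pm\rho\Big),\qquad c_\pm^{(1)}=\pm b,\quad c_\pm^{(2)}=2b(b\pm a).
$$

Thus $S_x$ is a critical point at $t=0$.

Write $\int W_t\,d\omega=\pi^{-1}\int_0^\pi W_t(a+2b\cos\theta)\,d\theta$. Integration by parts gives $8b\,\partial_{r_+}\partial_{r_-}\Phi=\partial_{r_+}\Phi-\partial_{r_-}\Phi$, so the Hessian is diagonal at critical points. Differentiating the critical point equations in $x$ shows that its entries at $t=0$ are $\mp1/(4br_\pm')\ne0$. For $x\in X$ and small $t$, the implicit function theorem gives smooth critical points $r_\pm(x,t)$ with

$$
\partial_{t_k}r_\pm=c_\pm^{(k)}\,\partial_xr_\pm . \tag{14}
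$$

For the rest of this proof, $S,a,b,\Phi,v_\pm$ and $e_n$ refer to these critical points.

The critical point equations say that $\int W_t'\,d\omega=0$ and $\int(u-a)W_t'\,d\omega=1-x$. Under these conditions we can use the standard one-interval formula [16]. The measure

$$
\nu(du)=|R(u)|A(u)\,du\ \text{ on }S,\qquad A(u)=\frac1\pi\int\frac{W_t'(u)-W_t'(v)}{u-v}\,\omega(dv),
$$

has mass $1-x$. The function $\Psi=W_t-U^\nu-\Phi$ vanishes on $S$ and has derivative $\pi RA$ off $S$, wherever $W_t$ is smooth.

At $t=0$ we have $\nu=\rho-\rho_x$ and $\Psi=\Psi_x$, so $A>0$ on $S$ by (8). Put $\sigma=\rho-\nu$. By continuity, for small $t$ we still have $0<\sigma<\rho$ inside $S$ and $\Psi>0$ on $\operatorname{supp}\rho\setminus S$.

The measure $\partial_x\sigma$ lives on $S$, has mass one and has constant potential there. It therefore equals $\omega$ (compare [17]). Defining $F=\int U^\sigma d\sigma+\int T_t\,d\sigma$ and $\nabla=(\partial_x,\partial_{t_1},\partial_{t_2})$, we get

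$$
\partial_x\Psi=g,\qquad\partial_xF=2\Phi,\qquad\nabla(2\Phi)=\bar{\mathbf q}\equiv(\log b^2,\ a,\ a^2+2b^2). \tag{15}
$$

**Step 2: the determinant.** Let $\mu(x,t)=1-\int_S\rho$ be the fraction of levels outside $S$. In Appendix B we prove the following.

**Lemma 3.** *For $x=n/N\in X$ and $t$ in a small fixed disk,*

$$
\log D_n(t)=N^2F+2N\,\mathcal N[\Psi]-\mu\,NL+\mathcal R_n(t)+O\Big(\sum_j|\log Nw_j|\Big),
$$

*where $\sup_{n,t}\mathbb E|\mathcal R_n(t)|=o(NL)$.*

**Step 3: averaging over $t$.** Set

$$
\mathbf q_n=(\log b_n^2,\ a_n,\ a_n^2+b_n^2+b_{n+1}^2),\qquad\mathbf p=(-b^2,\ -a,\ \tfrac12),
$$

$$
\mathcal E_\varphi(t)=\sum_n\varphi(n/N)\ \mathbf p\cdot(\mathbf q_n-\bar{\mathbf q})=\sum_n\varphi(n/N)\,e_n+O(1).
$$

The variational definition of $h_n$ gives $\partial_{t_k}\log h_n=N(J^k)_{nn}$, and we also have $\log b_n^2=\log h_n-\log h_{n-1}$. So $\mathbf q_n$ is a discrete version of $N^{-2}\nabla\partial_x\log D_n$.

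Let $\mathcal L=(\mathbf p\cdot\nabla)\partial_x$, and let $\chi(t)$ be smooth with small support. Summing and integrating by parts,

$$
\int\chi\sum_n\varphi\ \mathbf p\cdot\mathbf q_n\,dt=\int\sum_n\log D_n(t)\,\big[N^{-2}\mathcal L^*(\varphi\chi)(n/N,t)+O(N^{-3})\big]\,dt .
$$

We insert Lemma 3 and treat its terms in turn. The remainders contribute $o_P(L)$. By (15), the term $N^2F$ cancels the subtraction of $\bar{\mathbf q}$ up to $O(1)$.

Equation (14) gives $\mathbf p\cdot\nabla r_\pm=0$. Hence $\mathcal L\Psi=\mathbf p\cdot\nabla g=0$ as a distribution, for each energy. Since $\Psi$ is Lipschitz in $x$, the term $\mathcal N[\Psi]$ contributes only a Riemann sum error, which is $O(1)$.

Finally, $\mathbf p\cdot\nabla\mu=0$, so (14) gives

$$
-\mathcal L\mu=(\partial_x\mathbf p)\cdot\nabla\mu=b\sum_\pm\rho(r_\pm)(\partial_xr_\pm)^2=\frac{v_++v_-}4 .
$$

We conclude that

$$
\frac1L\int\chi\,\mathcal E_\varphi\,dt\longrightarrow\iint\chi\,\varphi\,\frac{v_++v_-}4\,dx\,dt\qquad\text{in probability.} \tag{16}
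$$

**Step 4: returning to $t=0$.** The second derivatives of $\log D_n$ are covariances of linear statistics in the determinantal ensemble (1). They are

$$
\partial_{t_k}\partial_{t_l}\log D_n=N^2C_n^{kl},\qquad C_n^{kl}=\sum_{i<n\le j}(J^k)_{ij}(J^l)_{ij}.
$$

This gives the conservation laws $\partial_{t_k}\mathbf q_n=N(\mathbf j^k_{n+1}-\mathbf j^k_n)$, where $\mathbf j_n^k=((J^k)_{n-1,n-1},C_n^{k1},C_n^{k2})$. The currents are polynomials in nearby Lanczos coefficients, and are bounded. On constant coefficients they equal

$$
\bar{\mathbf j}^1=(a,\ b^2,\ 2ab^2),\qquad\bar{\mathbf j}^2=(a^2+2b^2,\ 2ab^2,\ 4a^2b^2+2b^4).
$$

Equation (14) implies $\partial_{t_k}\bar{\mathbf q}=\partial_x\bar{\mathbf j}^k$. Summation by parts therefore yields

$$
\partial_{t_k}\mathcal E_\varphi=\sum_n\Big[\varphi\,\partial_{t_k}\mathbf p\cdot(\mathbf q_n-\bar{\mathbf q})-\partial_x(\varphi\mathbf p)\cdot(\mathbf j_n^k-\bar{\mathbf j}^k)\Big]+O(1).
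$$

Expand the summand in the $\delta a$'s and $\delta b$'s. In the linear terms we may shift all indices to $n$, at a total cost $O(1)$. They then cancel, because direct substitution gives

$$
\mathbf p\cdot d\bar{\mathbf j}^k=0,\qquad\partial_{t_k}\mathbf p\cdot d\bar{\mathbf q}=\partial_x\mathbf p\cdot d\bar{\mathbf j}^k ,
$$

where $d$ is the differential in $(a,b)$. The remainders, including that of the logarithm, are bounded by a constant times nearby $e_n$. Thus

$$
|\mathcal E_\varphi|+|\nabla_t\mathcal E_\varphi|\lesssim1+|\mathcal E_{\tilde\varphi}| \tag{17}
$$

for any nonnegative cutoff $\tilde\varphi$ equal to one near $\operatorname{supp}\varphi$.

Choose three successively larger cutoffs of this kind. By (16) and $e_n\ge0$, the energy for the largest has norm $O(L)$ in the Lebesgue space $\mathrm L^1$ of a small disk, with high probability. Apply (17) three times, with the planar Sobolev embeddings $W^{1,1}\subset\mathrm L^2$, $W^{1,2}\subset\mathrm L^4$ and $W^{1,4}\subset C^{1/2}$. This bounds $\mathcal E_\varphi/L$ in $C^{1/2}$. Concentrating $\chi$ at $t=0$ in (16) completes the proof. ∎

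### 4.2 Linear response approach to the two-point function

The natural variables are the fluctuations of the two local band edges,

$$
\xi_n^\pm=a_n\pm(b_n+b_{n+1})-r_\pm(n/N).
$$

**Theorem 3.** *Assume (A) and (B). Let $\varphi$ be supported in $X$, with finite total variation $\|\varphi\|_{\rm BV}$. It may depend on $N$. Then*

$$
\sum_n\varphi(n/N)\,\xi_n^\pm=\mathcal N[f_\varphi^\pm]+O_P(\|\varphi\|_{\rm BV}L^5),\qquad f_\varphi^\pm=-\int\varphi(x)\,r_\pm'(x)\,k_x^\pm\,dx . \tag{18}
$$

*For fixed test functions, the variables $N^{-1/2}\sum_n\varphi(n/N)\xi_n^\pm$ converge jointly to those of a centered Gaussian field with covariance*

$$
\mathcal C_{\epsilon\epsilon'}(x,y)=r_\epsilon'(x)\,r_{\epsilon'}'(y)\Big(\int k_x^\epsilon\,k_y^{\epsilon'}\rho-xy\Big),\qquad\epsilon,\epsilon'\in\{+,-\}. \tag{19}
$$

*On $X\times X$ the kernel $\mathcal C_{+-}$ is bounded, and $\mathcal C_{\pm\pm}(x,y)=v_\pm(x)\log\frac1{|x-y|}+O(1)$.*

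*Proof.* We have

$$
\xi_n^\pm=\delta a_n\pm2b\log(b_n/b)\pm(b_{n+1}-b_n)+O(e_n).
$$

The third term contributes $O(\|\varphi\|_{\rm BV})$ after summation by parts. The fourth contributes $O_P(\|\varphi\|_{\rm BV}L)$ by Theorem 2.

For the first two terms, use (7) to write the right sides in Theorem 1 as $N\int_0^x\log b+\mathcal N[g_x]$ and $N\int_0^xa+\mathcal N[s_x]$. Summation by parts gives

$$
\mathcal N\Big[\int\varphi\,(\partial_xs_x\pm2b\,\partial_xg_x)\,dx\Big]+O(\|\varphi\|_{\rm BV}L^5),
$$

except that $\varphi$ and $b\varphi$ appear as step functions of mesh $1/N$. Removing the steps costs $O_P(\|\varphi\|_{\rm BV})$, since $\mathbb E|\mathcal N[k_x^\pm]|\le2N$. By (3), $\partial_xs_x\pm2b\,\partial_xg_x=-r_\pm'k_x^\pm$. This proves (18).

For fixed $\varphi$ the functions $f_\varphi^\pm$ are bounded. The central limit theorem and $\int k_x^\pm\rho=x$ then give (19). The last assertion follows from the behavior $k_x^\pm(E)\simeq(4b/|E-r_\pm|)^{1/2}$ just outside $r_\pm$, which is the only singularity of $k_x^\pm$. ∎

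#### 4.2.1 Examples

For the semicircle, $r_\pm=\pm2\sqrt{1-x}$ and

$$
v_\pm(x)=\frac4\pi\sqrt{\frac x{1-x}} .
$$

Here $\int_0^1\frac14(v_++v_-)\,dx=1$. This agrees with the exact formula (11), which was derived independently.

For the uniform density on $[-1,1]$, which describes an unfolded Poisson spectrum, $r_\pm=\pm\sqrt{1-x^2}$ and $v_\pm(x)=x^2/\sqrt{1-x^2}$.

## 5 Freezing of the fluctuations at $\sqrt N$ sites

Fix a nonzero smooth real function $\chi$ supported in $(-1,1)$. Define the window averages

$$
Y^\pm_{n,m}=\sum_k\phi_k^2\,\xi_k^\pm,\qquad\phi_k\propto\chi\Big(\frac{k-n}m\Big),\qquad\sum_k\phi_k^2=1 .
$$

Extrapolating (19) would predict a variance $v_\pm\log(N/m)/N$ for all $m$. This prediction fails below $\sqrt N$.

**Theorem 4.** *Assume (A) and (B), and fix $x\in(0,1)$. Let $M=\lfloor\sqrt NL^6\rfloor$. Choose $n$ uniformly among the integers within $M$ of $\lfloor xN\rfloor$, independently of everything else. Then, jointly for both signs and finitely many $\gamma\in[\frac14,1)$,*

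$$
\sqrt{\frac N{\log N}}\;Y^\pm_{n,N^\gamma}\ \Longrightarrow\ \sqrt{v_\pm(x)}\;B^\pm\big(\min(1-\gamma,\tfrac12)\big),
$$

*where $B^\pm$ are independent standard Brownian motions. For exponents $\gamma>\frac12$ one may also take $n=\lfloor xN\rfloor$.*

For short windows, the mechanism is a one-sided constraint. A large window average would support a state of high energy deep in the chain, but all such levels have already been found. We make this precise first. Put

$$
k^\pm_{x,\tau}=k_x^\pm\,\mathbf 1\{|E-r_\pm(x)|>\tau\},\qquad\tau_0=M/N,\qquad z=\mathcal N[k^+_{x,\tau_0}]/N,\qquad\varepsilon=L^{1/3}/\sqrt N .
$$

By Chebyshev's inequality, $|z|\le L/\sqrt N$ with high probability.

**Lemma 4.** *With high probability, for all $n$ with $|n/N-x|\le2\tau_0$, every level $E_j\ge r_+(n/N-z-4\varepsilon)$ satisfies $\operatorname{dist}(|E_j\rangle,\mathcal K_n)\le e^{-N^{1/5}}$.*

*Proof.* Take $P$ from Lemma 1, for a value of $y$ with $E_j>r_+(y)+1/N$. The polynomial $P(E)/(E-E_j)$ defines a vector in $\mathcal K_n$. We normalize its component along $|E_j\rangle$ to one. By Lemma 1, (B) and (7), the distance is then at most $e^{-\Gamma+CL^3}$, where

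$$
\Gamma=(n-Ny)\,g_y(E_j)-\mathcal N[G_y(E_j,\cdot)].
$$

It suffices to choose $y$ so that $\Gamma\gtrsim N^{1/4}$. Write $\ell=E_j-r_+(y)$, so that $g_y(E_j)\asymp\sqrt\ell$.

*Distant levels.* Suppose $E_j\ge r_+(x-4\tau_0)$, and take $y=x-3\tau_0+O(1/N)$. Then $\ell\gtrsim\tau_0$, and $\|G_y(E_j,\cdot)\|^2\lesssim\ell L$ by (5). So (9) gives

$$
\Gamma\ge cN\tau_0\sqrt\ell-CL\sqrt{N\ell}-CL^2\gtrsim N^{1/4}.
$$

*Nearby levels.* Otherwise $E_j=r_+(y_j)$ with $x-4\tau_0<y_j\le n/N-z-4\varepsilon$. Choose $y$ from a fixed grid in $N^{-1}\mathbb Z$ of mesh about $\varepsilon$, with $\varepsilon\le y-y_j\le3\varepsilon$. Then $\ell\asymp\varepsilon$ and $n-Ny\ge N(z+\varepsilon)\ge-L\sqrt N$. Hence

$$
\Gamma\ge cN\varepsilon^{3/2}-\mathcal N[\Delta_{E_j}]-C,\qquad\Delta_u=G_y(u,\cdot)-g_y(u)\,k^+_{x,\tau_0}.
$$

For $u,u'$ at distance of order $\varepsilon$ to the right of $S_y$, we claim that

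$$
\|\Delta_u\|^2\lesssim\varepsilon\log L,\qquad\|\Delta_u-\Delta_{u'}\|^2\lesssim\varepsilon/L\quad\text{if }|u-u'|\le\varepsilon/L . \tag{20}
$$

Use the variables of (5). We have $\alpha\asymp\sqrt\varepsilon$ and $g_y(u)=2\alpha+O(\alpha^3)$, and $dE\lesssim\lambda\,d\lambda$ to the right of $S_y$. The region $\lambda<2\alpha$ contributes $O(\varepsilon)$ to $\|G_y(u,\cdot)\|^2$. Elsewhere, $G_y=2\alpha k_y^++O(\alpha^3/\lambda^3)$. Also,

$$
\|k_y^+\mathbf 1\{\lambda\ge2\alpha\}-k^+_{x,\tau_0}\|^2\lesssim\log(\tau_0/\varepsilon)\lesssim\log L .
$$

This gives the first bound in (20). For the second, integrating the squared difference of the logarithms in (5) gives $O(\alpha|\alpha-\alpha'|+L|\alpha-\alpha'|^2)$. The terms containing $g_y$ obey the same bound, and $|\alpha-\alpha'|\lesssim\sqrt\varepsilon/L$.

Now take a grid of mesh $\varepsilon/L$ in $u$. There are only $L^{O(1)}$ pairs of grid points $(y,u)$, so we may apply (9) to them with $\kappa=L^{1/3}$. To pass from a grid point to $E_j$, we apply (9) with $\kappa=CL$ and use the second bound in (20). Together these give $|\mathcal N[\Delta_{E_j}]|\lesssim\sqrt{N\varepsilon}\,L^{1/4}$ for all relevant $j$. This is negligible compared with $N\varepsilon^{3/2}=\sqrt{N\varepsilon}\,L^{1/3}\ge N^{1/4}$. ∎

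*Proof of Theorem 4.* Let $\varphi$ be a probability density supported within $O(\tau)$ of $x$, with $\|\varphi\|_{\rm BV}\lesssim1/\tau$. Within distance $C\tau$ of $r_\pm(x)$ we have $|f_\varphi^\pm|\lesssim\tau^{-1/2}$. At larger distances $\ell$, the function $f_\varphi^\pm$ differs from $-r_\pm'(x)k_x^\pm$ by $O(1+\tau\ell^{-3/2})$. Thus $\|f_\varphi^\pm+r_\pm'(x)k^\pm_{x,\tau}\|=O(1)$. For $\tau\ge\tau_0$, equation (18) gives

$$
\frac1N\sum_k\varphi(k/N)\,\xi_k^\pm=Z^\pm_\tau+O_P(N^{-1/2}),\qquad Z_\tau^\pm=-r_\pm'(x)\,\mathcal N[k^\pm_{x,\tau}]/N . \tag{21}
$$

By direct integration,

$$
N\operatorname{Cov}(Z^\pm_\tau,Z^\pm_{\tau'})=v_\pm(x)\log\frac1{\max(\tau,\tau')}+O(1),\qquad N\operatorname{Cov}(Z^+_\tau,Z^-_{\tau'})=O(1).
$$

The kernels are bounded by $CN^{1/4}$, so Lindeberg's theorem gives joint normality. For $m=N^\gamma$ with $\gamma>\frac12$, (21) says that $Y^\pm_{n,m}=Z^\pm_{m/N}+O_P(N^{-1/2})$, uniformly in the choice of $n$. It remains to prove that

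$$
Y^\pm_{n,m}=Z^\pm_{\tau_0}+O_P(\varepsilon)\qquad\text{for }N^{1/4}\le m\le N^{1/2}. \tag{22}
$$

This suffices because $\varepsilon\ll\sqrt{L/N}$. Replacing $H$ by $-H$ exchanges the signs, so we treat the plus sign.

Regard $\phi$ as a unit vector in the Krylov basis. It is orthogonal to $\mathcal K_{n-\lceil m\rceil}$. By Lemma 4, with high probability and for all choices of $n$,

$$
\langle\phi|J|\phi\rangle\le r_+(n/N)+Z^+_{\tau_0}+C\varepsilon .
$$

On the other hand,

$$
\langle\phi|J|\phi\rangle=\sum_k\phi_k^2(a_k+b_k+b_{k+1})-\sum_kb_k(\phi_k-\phi_{k-1})^2=r_+(n/N)+Y^+_{n,m}+O\Big(\frac mN+\frac1{m^2}\Big).
$$

In the stated range of $m$, both errors are $O(N^{-1/2})$. Therefore $Z^+_{\tau_0}+C\varepsilon-Y^+_{n,m}\ge0$ for every $n$. By (21), the average of this nonnegative quantity over $n$ is $O_P(\varepsilon)$. Markov's inequality in $n$ gives (22). ∎

We can now bound the ordinary mean square from both sides.

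**Corollary 5.** *Assume (A) and (B). Let $\varphi\ge0$ be nonzero, smooth and compactly supported in $(0,1)$, and put $\mathcal V=\frac14\int\varphi\,(v_++v_-)$. Then*

$$
\big(\tfrac12-o_P(1)\big)\,\mathcal V\log N\le\sum_n\varphi(n/N)\big(\tfrac12\delta a_n^2+2\delta b_n^2\big)\le\big(2+o_P(1)\big)\,\mathcal V\log N .
$$

*Proof.* The upper bound follows from Theorem 2, since $\frac12\delta a_n^2+2\delta b_n^2\le2e_n$. For the lower bound, fix $\gamma\in(\frac12,1)$. By Jensen's inequality, the sum is at least $\frac14\sum_{n,\pm}\varphi(n/N)(Y^\pm_{n,N^\gamma})^2-o_P(L)$, where Theorem 2 controls the error from shifting $\varphi$.

Kernels $k^\pm_{x,\tau}$ at distinct points $x$ have bounded inner products. By (21), the corresponding window averages are asymptotically independent. Chebyshev's inequality then gives a law of large numbers in $n$ for $\min(NY^2/L,K)$, for each fixed $K$. Let $K\to\infty$ and then $\gamma\downarrow\frac12$. ∎

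## 6 Discussion

Random matrices and independent levels with the same density of states share a mean Lanczos profile, but their noise is very different. In the Gaussian ensembles, an average over $m$ bulk sites has variance of order $1/(Nm)$. For independent levels satisfying our assumptions, even macroscopic averages fluctuate at order $N^{-1/2}$. One relation from [1] survives. Since $B^+$ and $B^-$ are independent, the limiting variance of the window averages of $a_n$ is four times that of $b_n$.

The quadratic part of $e_n$ corresponds to $\frac14((\xi^+)^2+(\xi^-)^2)$ for slowly varying fluctuations. The frozen Gaussian field of Theorem 4 assigns this the value $(v_++v_-)L/8N$, exactly half of the total in Theorem 2. We expect the other half to be carried by oscillations with wavelengths between $1$ and $N^{1/4}$. We conjecture that the factor $\min(1-\gamma,\frac12)$ continues as $1-2\gamma$ for $\gamma<\frac14$. We have not proved this, nor a limit law for a single coefficient. Replacing $e_n$ by its quadratic part in Theorem 2 would require excluding rare large coefficients.

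Finally, our theorems concern independent levels. Actual integrable Hamiltonians are expected to resemble these only up to some energy scale. It would be interesting to determine how that scale cuts off the logarithms, and so to read it from the Lanczos coefficients.

## A Trial polynomials

We first record a rounding procedure. Let $\sigma$ be an atomless signed measure on $S$ with integer mass $p\ge0$. Suppose that $\sigma(I)\ge-K$ for all intervals $I$, where $K\ge1$. Take the running maximum of its distribution function, cap it at $p$, and round down. The result counts the zeros of a monic polynomial $P_\sigma$ of degree $p$, and is within $K+1$ of the distribution function. Integration by parts gives

$$
\log|P_\sigma(z)|=U^\sigma(z)+O(KL)\qquad\text{if }\operatorname{dist}(z,S)\ge N^{-10}. \tag{23}
$$

Likewise, the zeros sum to $\int v\,d\sigma+O(K)$. We also use that $|P(u)|\le|P(u+iN^{-10})|$ for real $u$ whenever $P$ has real zeros.

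*Proof of Lemma 1.* Take

$$
\sigma=n\omega_y-\sum_{E_j\notin S_y}\beta_{E_j}.
$$

Let $I\subset S_y$ be an interval with $\theta=\omega_y(I)\ge1/N$. Its length is at least $c\theta^2$. So (6) and (8) give $\mathbb E\sigma(I)\ge cN\theta^2-L\sqrt N\theta$.

By (4), $\beta_E(I)\le\min(1,C\theta\operatorname{dist}(E,S_y)^{-1/2})$. As a function of $E$, this has squared norm $O(\theta^2L)$. Thus (9) gives

$$
\sigma(I)\ge cN\theta^2-CL\sqrt N\theta-CL\ge-CL^2 .
$$

This holds simultaneously for all $y$, all $n$, and all intervals with endpoints among the $1/N$-quantiles of $\omega_y$. Enlarging an arbitrary interval to such an interval increases its $\sigma$-measure by at most $2$, so the bound holds for all $I$. The case $I=S_y$ shows that the total mass is positive.

Now set $P=P_\sigma\prod_{E_j\notin S_y}(E-E_j)$. By (4) and (23), for $\operatorname{dist}(z,S_y)\ge N^{-10}$,

$$
\log|P(z)|=\Omega_{n,y}+ng_y(z)-\sum_jG_y(z,E_j)+O(L^3).
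$$

For $z=u+iN^{-10}$ with $u\in S_y$, we have $ng_y(z)=o(1)$ and $G_y\ge0$. This gives the upper bound. For the derivative, repeat the computation at $z=E_j$ with the factor $E-E_j$ removed. The unmatched term $U^{\beta_{E_j}}(E_j)$ is $O(L)$. ∎

*Proof of Lemma 2.* We construct a positive measure $\nu$ for the zeros of $Q$. Positivity requires smoothing the levels, over longer distances near the ends of $S=S_x$. We compensate for the smoothing error by moving a small mass towards those ends. Put

$$
d=\frac{L^2}{\sqrt N},\qquad\delta(E)=d+\operatorname{dist}(E,\{r_-,r_+\}),\qquad\eta(E)=\frac{d^2}{\delta(E)},\qquad\tilde E=E+i\eta(E).
$$

Fix $c_0>0$ with $\max X+c_0<1$. For $y\ge x$ let

$$
\Theta(y)=\frac{L^4}2\Big(\frac1{d+y-x}-\frac1{d+c_0}\Big)_+ .
$$

Then $|\Theta'|\le N/2$, $\Theta(x)\asymp Nd$ and $\int\Theta\lesssim L^5$. Define

$$
\nu_0=(\Theta(x)-1)\,\omega_x+\int_x^1(N+\Theta'(y))\,\omega_y\,dy,\qquad\nu=\nu_0+\mathcal N[\beta_{\tilde E}].
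$$

Both measures live on $S$ and have mass $N-n-1$.

*Positivity.* By (8) and the boundedness of $\rho$, the density of $\nu_0$ with respect to $\omega_x$ lies between $cN\delta(v)$ and $CN$. The density of $\nu-\nu_0$ is $\mathcal N[f_v]$, where $f_v(E)=\operatorname{Re}[R(\tilde E)/(\tilde E-v)]$. Since $\delta$ and $\eta$ are 1-Lipschitz,

$$
|f_v(E)|\lesssim\frac{\sqrt{\delta(v)+|E-v|}}{\eta(v)+|E-v|}.
$$

Hence $\sup|f_v|\lesssim\delta(v)/d^2$ and $\|f_v\|^2\lesssim L\,\delta(v)^2/d^2$. By (9), $|\mathcal N[f_v]|\lesssim N\delta(v)/L$. A polynomially fine grid extends this to all $v$. So $0\le\nu\le CN\omega_x$.

Let $Q=P_\nu$. By (23), and since $\nu\le CN\omega_x$,

$$
\log|Q(u)|\le U^\nu(u+iN^{-10})+CL\le U^\nu(u)+C'L\qquad\text{for real }u .
$$

*The deterministic part of the potential.* Integration by parts in $y$ gives

$$
NU^\rho(u)-U^{\nu_0}(u)=N\int_0^x\log b+N\Psi_x(u)+\Lambda(u)+O(L^5),\qquad\Lambda(u)=\int_x^1\Theta(y)\,\partial_yg_y(u)\,dy .
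$$

By (3), $\partial_yg_y\ge0$. Write $\delta=\delta(u)$. Suppose that $\delta$ is small and that $u$ lies in $S$ or within $d$ of it. For a large constant $C$ and $C\delta\le y-x\le2C\delta$, the point $u$ lies outside $S_y$ at distance $O(\delta)$. There $\partial_yg_y(u)\gtrsim\delta^{-1/2}$ and $\Theta(y)\gtrsim L^4/\delta$. So $\Lambda(u)\gtrsim L^4\delta^{-1/2}$. Together with (8), this gives

$$
N\Psi_x(u)+\Lambda(u)+L^4\gtrsim\begin{cases}L^4\delta^{-1/2},&u\in S,\\ N\delta^{3/2},&u\in\operatorname{supp}\rho\setminus S.\end{cases} \tag{24}
$$

Note that $N\delta^{3/2}$ is at least $L^4\delta^{-1/2}$ and at least $L^2\sqrt{N\delta}$.

*The random part.* By (4),

$$
\log|u-E|-U^{\beta_{\tilde E}}(u)=g(E)+[g(\tilde E)-g(E)]-\log\frac{|u-\tilde E|}{|u-E|}-G(u,\tilde E).
$$

We apply (9) to the last three terms, with $u=E_j$.

1. The bracket is $O(\eta(E)/\sqrt{\delta(E)})$, which has squared norm $O(d^2)$. Its centered sum is $O(L^3)$.
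2. The logarithm is at most $\log(1+\eta(E)/|u-E|)$. The region $|E-u|\le\delta/2$ contributes $O(\eta(u))$ to its squared norm. The rest contributes $O(d^3/\delta^2)=O(\eta(u))$. Its centered sum is $O(L^{5/2}\delta^{-1/2})$.
3. The Green function vanishes for $u\in S$. Otherwise its squared norm is $O(\delta L)$ by (5), and its centered sum is $O(L\sqrt{N\delta})$.

The margin (24) dominates the last two errors. Using (7), we obtain

$$
\log|Z'(E_j)|-U^\nu(E_j)\ge N\int_0^x\log b+\mathcal N[g_x]-CL^5=\Omega_{n,x}-CL^5 .
$$

This proves the bound on $Q(E_j)/Z'(E_j)$.

*The sum of the zeros.* The first moment of $\nu_0$ is $N\int_x^1a+O(L^5)$. By (4), that of $\nu-\nu_0$ is $\mathcal N[E-\operatorname{Re}R(\tilde E)]$. We have $\operatorname{Re}R(\tilde E)=s(E)+O(\eta(E)/\sqrt{\delta(E)})$, and the error is handled as in item 1. The claimed formula follows from (7) and $\int E\rho=\int_0^1a$. ∎

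## B The Hankel determinant

*Proof of Lemma 3.* By (1), replacing the undeformed weights by $1/N$ changes $\log D_n$ by at most $\sum_j|\log Nw_j|$. We make this replacement.

For a subset $\mathcal A$ of size $n$, put

$$
\zeta=\sum_{j\in\mathcal A}\delta_{E_j}-N\sigma,\qquad V(\ell)=\int\zeta([u,u+\ell])^2\,du .
$$

The measure $\zeta$ has mass zero. The identity

$$
-\log|u|=1+\int_0^\infty\Big[\Big(1-\frac{|u|}\ell\Big)_+-\mathbf 1\{\ell>1\}\Big]\frac{d\ell}\ell
$$

therefore gives

$$
-\iint_{u\ne v}\log|u-v|\,d\zeta\,d\zeta=\int_0^\infty\big(V(\ell)-n\ell\,\mathbf 1\{\ell<1\}\big)\frac{d\ell}{\ell^2}-n .
$$

In absolute value, the range $\ell<1/N$ contributes at most $CN+\sum_{i\ne j}\log_+(1/(N|E_i-E_j|))$. This bound is independent of $\mathcal A$ and has expectation $O(N)$. The subtraction over $1/N<\ell<1$ cancels the factor $N^{-n}$ coming from the weights.

Now expand each term of (1) around $N\sigma$, using $U^\sigma+T_t/2=\Phi+\Psi$. There are at most $2^N$ terms. Up to an error of expectation $O(N)$, we obtain

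$$
\log D_n=N^2F+2N\,\mathcal N[\Psi]-\min_{\mathcal A}\mathcal H(\mathcal A),\qquad\mathcal H(\mathcal A)=2N\sum_{j\notin\mathcal A}\Psi(E_j)+\int_{1/N}^\infty V(\ell)\frac{d\ell}{\ell^2}.
$$

We must show that $\min\mathcal H=\mu NL+o(NL)$ in mean. Since $0\le\mathcal H\le CN^3$, we may ignore events of probability $O(N^{-10})$. Fix a small $\theta>0$. All estimates below are uniform in $(x,t)$.

*Lower bound.* Let $\mathcal O$ be the part of $\operatorname{supp}\rho$ at distance more than $\theta$ from $S$. There $\sigma=\rho$ and $\Psi\ge c_\theta>0$. In the integral defining $\mathcal H$, keep only intervals $I\subset\mathcal O$ of length at most $\theta$.

We may assume that $|\mathcal N[\mathbf 1_I]|\le N^{2/3}$ for all intervals. Then

$$
\zeta(I)^2\ge\mathcal N[\mathbf 1_I]^2-2N^{2/3}\,\#\{j\notin\mathcal A:E_j\in I\}.
$$

Each omitted level in $\mathcal O$ lowers the integral by at most $2N^{2/3}L$, while adding at least $2Nc_\theta$ to the first term of $\mathcal H$. Hence

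$$
\min\mathcal H\ge\mathcal H_0\equiv\int_{1/N}^\theta\frac{d\ell}{\ell^2}\int_{[u,u+\ell]\subset\mathcal O}\mathcal N[\mathbf 1_{[u,u+\ell]}]^2\,du .
$$

The mean of $\mathcal H_0$ is $NL\int_{\mathcal O}\rho+O(N)$. For two intervals of length $\ell\ge1/N$, the covariance of the squared centered counts is $O(N^2\ell^2)$ if they overlap and $O(N^2\ell^4+N\ell^2)$ otherwise. So the inner integral has standard deviation $O(N\ell^{3/2})$, and $\mathcal H_0$ has standard deviation $O(N)$.

*Upper bound.* Let $S'$ be $S$ with a length $\theta$ removed from each end. Outside $S'$, keep each level independently with probability $\sigma/\rho$. This keeps every level outside $S$, so the first term of $\mathcal H$ vanishes. Let $n'$ be the number kept.

Cut $S'$ into blocks of length comparable to $L^2/N$. Distribute the remaining $n-n'$ places among the blocks in proportion to their $\sigma$-mass, rounding so that partial sums err by at most one. In each block, keep the required number of levels with the smallest labels. Since $\sigma\le\rho-c_\theta$ on $S'$, this is possible outside an event of probability $O(N^{-10})$.

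Given the block of each level and the choices outside $S'$, the kept levels in $S'$ are independent. Each is distributed as $\rho$ restricted to its block. For an interval $I$ of length $\ell\in[1/N,1]$ there are three cases.

1. If $I$ is disjoint from $S'$, then $\mathbb E\zeta(I)^2\le N\sigma(I)$.
2. If $I\subset S'$, then $\mathbb E\zeta(I)^2\lesssim\min(N\ell,L^2)+N\ell^2$. The first term comes from rounding and from the two partial blocks. The second comes from the fluctuation of $n'$.
3. If $I$ contains an endpoint of $S'$, then $\mathbb E\zeta(I)^2\lesssim N\ell$. Such intervals occupy a set of $u$ of measure $O(\ell)$.

For $\ell\ge1$ we have $\mathbb EV(\ell)\lesssim N$, because $\zeta$ has mass zero. Integrating over $\ell$,

$$
\mathbb E\min\mathcal H\le(\mu+C\theta)NL+O_\theta(N\log L).
$$

Since $\int_{\mathcal O}\rho\ge\mu-C\theta$, the two bounds give $\mathbb E|\min\mathcal H-\mu NL|\le C\theta NL+o(NL)$. Letting $\theta\to0$ proves the lemma. ∎
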